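# Minimax Estimation under Strong Stochastic Transitivity on Every Comparison Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Items are often compared only along the edges of a prescribed graph. We ask how accurately the full matrix of comparison probabilities can then be estimated under strong stochastic transitivity (SST), and determine the minimax risk on every graph, up to logarithmic factors, in two settings. When items are assigned to vertices arbitrarily, the risk is governed by the largest vertex-disjoint packing of bicliques in the complement graph. This answers a question of Pananjady, Mao, Muthukumar, Wainwright and Courtade, and gives a necessary and sufficient condition for consistency. When two independent random assignments are observed, the risk is the average of $1/(1+d_u+d_v)$ over pairs of vertices with degrees $d_u,d_v$, which is at most the square of the previous bound. In both settings, the SST class has the same rate as its noisy sorting subclass. For a single random assignment, we obtain the optimal rate $1/d$ on $d$-regular two-sided expanders, and show that no bipartite graph on $n$ vertices admits a rate faster than $n^{-1/2}$.

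## 1 Introduction

In a tournament, a survey or a grading exercise, the pairs to be compared are usually decided in advance. They form a graph, the *comparison topology*, and one would like to know what this graph reveals about the pairs that were never compared. For parametric models such as that of Bradley, Terry and Luce, the answer is tied to the Laplacian spectrum [1, 2]. The SST model [3] assumes only that a better item is at least as likely to beat any given opponent. For this much larger class, the role of the topology has been far less clear.

Pananjady et al. [4] began the study of SST estimation on fixed graphs. For worst-case assignments of items to vertices, they proved a lower bound in terms of independent sets and bicliques. They gave no upper bound, and asked for a sharp characterization of the diameter of the set of matrices that agree on the edges. For two random assignments, they proved the upper bound $\frac1n\sum_v d_v^{-1/2}$. Their guarantee for a single random assignment covers only the noisy sorting subclass. In each setting, the minimax risk of a given graph was left undetermined.

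**Our Contributions:** Theorem 1 determines the worst-case risk and the diameter on every graph, up to logarithmic factors. Theorem 3 determines the risk under two random designs, again on every graph and with no assumption on the degrees. Theorem 2 treats one random design. It is sharp for expanders, and identifies the dense regular graphs that are nearly as informative as the complete graph.

Each upper bound rests on a deterministic inequality that controls the distance between two SST matrices by their disagreement on the edges. In the worst case, this inequality comes from linear programming duality. For random designs, we group rows by the ranking of one matrix and columns by the ranking of the other. On each resulting block, the difference of the matrices is nearly a function of the column minus a function of the row, so a Poincaré inequality applies. Our results are statistical: the estimators are not known to run in polynomial time.

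**Related Work:** Following Chatterjee [5], Shah et al. [6] showed that the SST rate is $1/n$ on the complete graph and $1/(np)$ under independent sampling of pairs, up to logarithms. Noisy sorting was studied by Braverman and Mossel [7] and by Mao, Weed and Rigollet [8]. Efficient SST estimators were improved in [9, 10, 11]; see also [12]. These analyses use complete or uniformly random sampling. To our knowledge, the bounds of [4] have remained the best available for general topologies.

Several of our tools have precedents. Graphs with an edge between any two large sets are classical in parallel sorting [13]. Level sets of SST matrices are studied in [14], and block approximations are used in [4, 5]. Lemma 5 is a form of Maurey's sampling argument [15], which we use to shorten union bounds in the spirit of Kleitman and Winston [16].

**Notation:** Throughout, $G=(V,E)$ has $n\ge2$ vertices with degrees $d_v$, and $L=\lfloor\log_2n\rfloor+1$. The symbols $c,C,\lesssim,\gtrsim$ involve only universal constants. For a vector $y$ and a matrix $Q$, we write $y(A)$, $Q(u,A)$ and $Q(A,B)$ for the corresponding sums of entries. The number of edges between disjoint sets is $e(A,B)$. The inner product $\langle\cdot,\cdot\rangle_E$ and norm $\|\cdot\|_E$ sum over ordered pairs that form an edge.

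## 2 Background and Problem Formulation

### 2.1 Pairwise comparison models

Let $M^*_{uw}$ be the probability that item $u$ beats item $w$. For a ranking $\pi$ of $[n]$, let $\mathbb C(\pi)$ be the set of $M\in[0,1]^{n\times n}$ such that
$$M_{uw}+M_{wu}=1,\qquad M_{uw}\ge M_{vw}\ \text{ whenever }\pi(u)<\pi(v).$$
Rows and columns of such a matrix are monotone along $\pi$. The SST class is $\mathbb C_{\sf SST}=\bigcup_\pi\mathbb C(\pi)$. Its noisy sorting subclass $\mathbb C_{\sf NS}$ consists of the matrices
$$M_{uw}=\tfrac12+\lambda\,\mathrm{sgn}(\pi(w)-\pi(u)),\qquad\lambda\in[0,\tfrac12].$$

### 2.2 Partial observation models

A *design* is a bijection $\sigma:[n]\to V$, known to the statistician. For each pair with $\sigma(u)\sigma(w)\in E$, it yields an outcome $Y_{uw}=1-Y_{wu}\sim\mathrm{Ber}(M^*_{uw})$. Given the designs, all outcomes are independent.

In the worst-case setting there is one fixed design, and we identify items with vertices. In the average-case setting there are $j\in\{1,2\}$ independent uniform designs. The minimax risk
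$$\inf_{\widehat M}\sup_{M^*\in\mathbb C}\frac1{n^2}\,\mathbb E\|\widehat M-M^*\|_F^2$$
is denoted by $\mathcal M_0(G,\mathbb C)$ in the first setting and by $\mathcal M_j(G,\mathbb C)$ in the second. Estimators may be randomized.

## 3 Main results

### 3.1 Worst-case design: the risk on every graph

A *hole* is a pair $(A,B)$ of disjoint vertex sets with $e(A,B)=0$. Define
$$H(G)=\max\Big\{\sum_i|A_i||B_i|:\ (A_i,B_i)\text{ are vertex-disjoint holes}\Big\},\qquad \rho(G)=\frac{H(G)+n}{n^2}.$$

**Theorem 1.** *For every graph $G$ and each $\mathbb C\in\{\mathbb C_{\sf NS},\mathbb C_{\sf SST}\}$,*
$$2H(G)\le\sup_{\substack{M,M'\in\mathbb C\\ M=M'\text{ on }E}}\|M-M'\|_F^2\le8L^2H(G),\tag{1a}$$
$$\rho(G)\lesssim\mathcal M_0(G,\mathbb C)\lesssim\rho(G)\log^5\frac2{\rho(G)}.\tag{1b}$$

Apart from logarithms and the term $1/n$, one noisy comparison per edge is thus as informative as infinitely many.

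The logarithm in (1b) depends only on the rate itself, so the theorem settles consistency exactly. Let $\beta(G^c)$ be the largest value of $|A||B|$ for a single hole. Every hole satisfies $|A||B|\le\frac12\sqrt{\beta(G^c)}\,(|A|+|B|)$, so $\beta(G^c)\le H(G)\le\frac n2\sqrt{\beta(G^c)}$. The necessary condition found in [4] is therefore also sufficient.

**Corollary 1.** *Along any sequence of graphs with $n\to\infty$, we have $\mathcal M_0(G,\mathbb C_{\sf SST})\to0$ if and only if $\beta(G^c)=o(n^2)$.*

### 3.2 One random design: two-sided expansion

The *double cover* of $G$ has vertex set $V\times\{0,1\}$, with $(u,0)$ adjacent to $(w,1)$ whenever $uw\in E$.

**Theorem 2.** *(a) Let $P$ be a symmetric stochastic matrix supported on $E$, with entries at most $1/d$ and $\|P-\frac1n\mathbf 1\mathbf 1^\top\|_{\rm op}\le1-\gamma$ for some $\gamma>0$. Then*
$$\mathcal M_1(G,\mathbb C_{\sf SST})\lesssim\frac{L^2}{\gamma^6d}.$$

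*(b) If the double cover has a set of $1\le s\le n$ vertices with $b\le s^2/8$ boundary edges, then*
$$\mathcal M_1(G,\mathbb C_{\sf SST})\gtrsim\frac sn\min\{s^{-1/2},(sb)^{-1/3}\}.$$

Lemma 1 below gives a lower bound of order $1/d$ on every $d$-regular graph. Part (a) is therefore sharp up to logarithms when $\gamma\gtrsim1$.

For a bipartite graph with sides $V_0,V_1$, the set $(V_0\times\{0\})\cup(V_1\times\{1\})$ has no boundary. By part (b), *every bipartite graph has risk at least $c/\sqrt n$*.

Now let $G$ be $d$-regular, and let $\gamma$ be the two-sided spectral gap of its random walk. Cheeger's inequality [17] for the double cover gives a set with $s\le n$ and $b\le\sqrt{2\gamma}\,ds$. If $\gamma\le1/512$, the bound $b\ge s(d-s)$ forces $s\ge15d/16$. Part (b) then applies and gives a risk of at least $\frac cn\min\{\sqrt d,\gamma^{-1/6}\}$. Together with part (a), this proves the following.

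**Corollary 2.** *For regular graphs of degree $n^{1-o(1)}$, we have $\mathcal M_1(G,\mathbb C_{\sf SST})=n^{-1+o(1)}$ if and only if $\gamma=n^{-o(1)}$.*

### 3.3 Two random designs: the risk on every graph

With a second design, only the degrees matter. Define
$$\theta(G)=\frac1{n^2}\sum_{u,v\in V}\frac1{1+d_u+d_v}.$$

**Theorem 3.** *For every graph $G$ and each $\mathbb C\in\{\mathbb C_{\sf NS},\mathbb C_{\sf SST}\}$,*
$$\theta(G)\lesssim\mathcal M_2(G,\mathbb C)\lesssim L^{13}\,\theta(G).$$

Since $d_u+d_v\ge2\sqrt{d_ud_v}$, we have $\theta(G)\le\frac12\big(\frac1n\sum_vd_v^{-1/2}\big)^2$. Up to logarithms, the minimax rate is at most the square of the bound in [4, Theorem 4], on every graph.

## 4 Dependence on graph topologies

The table lists SST rates, omitting constants and logarithms. The last column is the earlier upper bound for two designs.

| Graph | Worst case | One design | Two designs | Bound of [4] |
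|---|---|---|---|---|
| Two equal disjoint cliques | $1$ | $\gtrsim n^{-1/2}$ | $1/n$ | $n^{-1/2}$ |
| $K_{n/2,n/2}$ | $1$ | $\gtrsim n^{-1/2}$ | $1/n$ | $n^{-1/2}$ |
| $K_{d,n-d}$, $d\le n/2$ | $1$ | $\gtrsim 1/d+n^{-1/2}$ | $1/d$ | $d^{-1/2}$ |
| Balanced complete $r$-partite, $r\ge3$ | $1/r$ | $1/n$ | $1/n$ | $n^{-1/2}$ |

In the last row, the worst-case lower bound of [4] is at most $1/r^2$. A single hole therefore does not determine the rate.

For an Erdős–Rényi graph of expected degree $d\ge2$, a union bound shows that with high probability no hole has both sides larger than $Cn\log d/d$. Theorem 1 then gives a risk of $O(\log^6d/d)$, even when $M^*$ is chosen after the graph is seen.

## 5 Proofs

### 5.1 Proof of Theorem 1

We use three lemmas, proved at the end of this subsection.

**Lemma 1.** *Fix a set of comparisons in which each pair occurs at most twice and item $u$ has at most $D_u$ opponents. Let $M^*$ be a noisy sorting matrix with $\lambda=1/4$ and a uniformly random ranking. Then every estimator satisfies $\mathbb E(\widehat M_{uw}-M^*_{uw})^2\gtrsim1/(1+D_u)$ for all $w\ne u$.*

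Write $H=H(G)$, $\rho=\rho(G)\le3/4$, $k=\lceil\log_2(1/\rho)\rceil$ and $q=2^k$.

**Lemma 2.** *There is a function $y:V\to\{1,2,\dots\}$, taking at most $k+2$ values and satisfying $y(V)\le18\rho n^2$, with the following property. Let $V_s=y^{-1}(s)$. If $A\subseteq V_s$ and $B\subseteq V_t$ are disjoint, $|A|\ge4t$ and $|B|\ge4s$, then*
$$|A||B|\le8\min(s,t)\,e(A,B).$$

A *layer* is a family of rectangles $A_i\times B_i$ in which the $A_i$ are pairwise disjoint and the $B_i$ are pairwise disjoint. The nonempty pairwise intersections of two layers form a layer.

**Lemma 3.** *Let $M\in\mathbb C(\pi)$, let $S$ be a set of entries of the form $\{M\ge a\}$ or $\{M\le a\}$, and let $j\ge1$. Then $S$ contains $j$ layers, made of fewer than $2^j$ products of $\pi$-intervals in total, that cover all but $n^2/2^j$ of its entries. For $j=L$ they cover $S$.*

**Lower bounds.** Take an optimal family of holes. Rank its sets in the order $A_1,B_1,A_2,B_2,\dots$, and form a second ranking by exchanging each $A_i$ with $B_i$. With $\lambda=1/2$, the two matrices agree on $E$ and have squared distance $2H$. This proves the lower bound in (1a). The data have the same law under both matrices, so $\mathcal M_0\ge H/(2n^2)$. Lemma 1 gives $\mathcal M_0\gtrsim1/n$.

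**The diameter.** Suppose that $M,M'\in\mathbb C_{\sf SST}$ agree on $E$. By antisymmetry of $M-M'$,
$$\|M-M'\|_F^2\le2\int_0^1\big|\{M\ge a\}\cap\{M'\le a\}\big|\,da.$$
For almost every $a$, the set in the integrand contains no edge and no diagonal entry. By Lemma 3 it is covered by $L^2$ layers of holes. Color the vertices red or blue at random, and keep only the red rows and blue columns of a layer. The resulting holes are vertex-disjoint, so each layer has area at most $4H$. This proves (1a).

**The estimator.** For values $s,t$ of $y$, put $N=|V_s\cup V_t|$. A *test of type $(s,t)$* is a matrix $\omega=\sum_{i=1}^N\mathbf 1_{A_i\times B_i}$ built as follows. Choose a map $\chi:V_s\cup V_t\to[5q^2]^2$. Let each $A_i$ be the preimage in $V_s$ of a product of two intervals, possibly empty, and let each $B_i$ be such a preimage in $V_t$. There are at most $\exp(CkN)$ tests of this type.

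Accept a matrix $M\in\mathbb C_{\sf SST}$ if, for all types and all tests,
$$|\langle\omega,Y-M\rangle_E|\le C_0\sqrt{kN}\,\|\omega\|_E.\tag{2}$$
Output any accepted matrix, or the constant matrix $1/2$ if there is none. For $M=M^*$, Hoeffding's inequality shows that a given test fails with probability at most $2\exp(-2C_0^2kN)$. For large $C_0$, the matrix $M^*$ is therefore accepted with probability at least $1-\rho$.

It remains to show that if $M\in\mathbb C(\pi)$ and $M'\in\mathbb C(\pi')$ are both accepted, then $\Delta=M-M'$ satisfies $\|\Delta\|_F^2\lesssim k^5\rho n^2$.

**Decomposing the error.** For $\delta\in\{1/2,1/4,\dots,1/q\}$ and $1\le\ell\le1/\delta$, let
$$U_{\delta,\ell}=\{M\ge\ell\delta\}\cap\{M'\le(\ell-1)\delta\}.$$
An entry with $\Delta\in[2\delta,4\delta)$ belongs to some $U_{\delta,\ell}$. Hence
$$\tfrac12\|\Delta\|_F^2\le\frac{4n^2}{q^2}+16\sum_\delta\delta^2\sum_\ell|U_{\delta,\ell}|.\tag{3}$$
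Apply Lemma 3, with $k$ layers, to both sets that define $U_{\delta,\ell}$. The uncovered entries contribute $O(n^2/q)=O(\rho n^2)$ to (3).

Fix $\delta$, indices $j,j'\in[k]$ and a type $(s,t)$. For each $\ell$, intersect layer $j$ of the first set, layer $j'$ of the second, and $V_s\times V_t$. Let $\mathcal R$ list the resulting nonempty rectangles over all $\ell$. Each has disjoint sides, because $\Delta$ vanishes on the diagonal. Each vertex lies in at most $1/\delta$ of the row sets and at most $1/\delta$ of the column sets. We claim that
$$\delta^2\sum_{A\times B\in\mathcal R}|A||B|\lesssim k\,\big(y(V_s)+y(V_t)\big).\tag{4}$$

Call a rectangle *large* if $|A|\ge4t/\delta$ and $|B|\ge4s/\delta$. Any other rectangle has $\delta^2|A||B|\le4\delta(s|A|+t|B|)$. These rectangles contribute at most $4(y(V_s)+y(V_t))$ in total.

There are at most $|V_s|$ large rectangles. Let $\omega$ be the sum of their indicators. At this value of $\delta$, the intervals supplied by Lemma 3 cut each of $\pi,\pi'$ into at most $5q^2$ cells. Letting $\chi(v)$ record the two cells of $v$ shows that $\omega$ is a test.

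An entry lies in at most one rectangle for each $\ell$, so $\Delta\ge\delta\omega$ on the support of $\omega$. By (2),
$$\delta\|\omega\|_E^2\le\langle\omega,\Delta\rangle_E\le2C_0\sqrt{kN}\,\|\omega\|_E.$$
Since $\omega$ has nonnegative integer entries, $\sum_{\rm large}e(A,B)\le\|\omega\|_E^2\lesssim kN/\delta^2$. By Lemma 2, the large rectangles contribute $O(kN\min(s,t))$, which proves (4).

Summing (4) over types gives $O(k^2y(V))$. There are $k^3$ choices of $(\delta,j,j')$, so (1b) follows. ∎

#### 5.1.1 Proof of Lemma 1

Generate the ranking from independent uniform variables $\xi_v\in[0,1]$, and condition on all of them except $\xi_u$. The values at $w$ and at the opponents of $u$ cut $[0,1]$ into intervals. Let $g$ be the length of the shorter of the two intervals adjacent to $\xi_w$. For $x\le1/2$ we have $\Pr(g>x)\ge(1-2x)^{D_u+1}$, so $\mathbb Eg\ge1/(2D_u+4)$.

The law of the data is constant as $\xi_u$ ranges over either interval. The two laws have likelihood ratio in $[1/9,9]$, while $M^*_{uw}$ differs by $1/2$ between them. The conditional risk is therefore at least $g/72$. ∎

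#### 5.1.2 Proof of Lemma 2

Consider the linear program that maximizes $\sum_hx_h|A_h||B_h|$ over weights $x_h\ge0$ on holes, subject to total weight at most one at each vertex. Keep each hole independently with probability $x_h/4$, and delete all vertices that lie in more than one kept hole. A given pair in $A_h\times B_h$ survives with probability at least $x_h/8$. The value of the program is thus at most $8H$. By duality, there is $y\ge0$ with $y(V)\le8H$ and
$$|A||B|\le y(A)+y(B)\quad\text{for every hole }(A,B).\tag{5}$$
Capping $y$ at $n$ preserves (5), since deleting a vertex reduces the area of a hole by at most $n$. Now raise each value to at least $\rho n\ge1$, and round it up to a power of two. The result has at most $k+2$ values and total at most $18\rho n^2$.

For the last property, assume by symmetry that $s\ge t$. Take any $A'\subseteq A$ and $B'\subseteq B$ of sizes $4t$ and $4s$. If $e(A',B')\le2s$, then deleting the endpoints of these edges from $B'$ leaves a hole with sides $4t$ and $z\ge2s$. Then (5) gives $4tz\le4ts+tz$, a contradiction. Every such pair therefore has edge density at least $1/(8t)$, and averaging over $A',B'$ completes the proof. ∎

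#### 5.1.3 Proof of Lemma 3

Order the rows and columns by $\pi$, reversing one of the two orders, so that $S$ becomes a Young diagram. Remove the rectangle spanned by the corner of the diagram and the last entry of its middle row. What remains is two diagrams with no common row or column, each having at most half as many rows. Repeat in every remaining diagram.

The rectangles removed in one round form a layer. After $j$ rounds, the remaining diagrams have disjoint column sets and at most $n/2^j$ rows each. ∎

### 5.2 Lemmas for random designs

We use the denoising bound of [4, Theorem 5], applied to each connected component.

**Denoising bound.** *Given one comparison on each edge of a graph with $N$ vertices and edge set $F$, there is an estimator $\widetilde M$ with $\mathbb E\|\widetilde M-M^*\|_{F\text{-edges}}^2\lesssim N\log^2N$ for all $M^*\in\mathbb C_{\sf SST}$, where the norm sums over the edges in $F$.*

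Given an integer $m$, the *blocks* of a ranking are $m$ consecutive intervals of it whose sizes differ by at most one.

Let $X\subseteq[n]$ carry positive weights $\mu$ and a symmetric nonnegative matrix $Q$. In expressions involving $\mu$ or $Q$, blocks are intersected with $X$. For blocks $I,J$ and sets $A\subseteq I$, $B\subseteq J$, define
$$\partial(A,B)=m\sum_{u\in I,\,w\in J}Q_{uw}|\mathbf 1_A(u)-\mathbf 1_B(w)|,\qquad\bar\mu(A)=\min\{\mu(A),\mu(I\setminus A)\},$$
and define $\bar\mu(B)$ in the same way within $J$.

**Lemma 4.** *Let $M\in\mathbb C(\pi)$, $M'\in\mathbb C(\pi')$, $\Delta=M-M'$ and $0<\phi\le1\le\kappa$. Suppose that every block $I$ of either ranking satisfies*
$$\tfrac12\le m\mu(I)\le10,\qquad\tfrac12\mu(u)\le mQ(u,I)\le\kappa\mu(u)\quad\text{for all }u\in X.\tag{6}$$
*Suppose also that, for all blocks $I$ of $\pi$ and $J$ of $\pi'$, and all $A\subseteq I$ and $B\subseteq J$,*
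$$\partial(A,B)\ge\phi\,\big(\bar\mu(A)+\bar\mu(B)\big).\tag{7}$$
*Then*
$$\sum_{u,w\in X}\mu(u)\mu(w)\Delta_{uw}^2\lesssim\frac{\kappa^3}{\phi^2}\Big(\sum_{u,w\in X}Q_{uw}\Delta_{uw}^2+\frac\kappa m\Big).$$

**Lemma 5.** *Consider at most $n$ functions $a_i:B\to[0,1/D]$ on a finite set, with $a_i(B)\le2$. Let $0<\eta<1$, and suppose that $r=20L/(\eta^2D)\le1$. Then some $F\subseteq B$ satisfies $|F|\le2r|B|$ and $|a_i(F)/r-a_i(B)|\le\eta$ for all $i$.*

#### 5.2.1 Proof of Lemma 4

Fix $I,J$ and work on their disjoint union $I\sqcup J$. We first show that if $A\sqcup B$ has at most half of the total mass, then
$$\mu(A)+\mu(B)\lesssim(\kappa/\phi)\,\partial(A,B).\tag{8}$$
This follows from (7) if the two minima are attained by $A$ and $B$, or by both complements. Otherwise, say $\bar\mu(A)=\mu(A)$ and $\bar\mu(B)=\mu(J\setminus B)$. Every pair $(u,w)$ not counted in $\partial(A,B)$ has $u\in A$ or $w\notin B$. By (6) and (7),
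$$\frac1{4m}\le mQ(I,J)\le(1+\kappa/\phi)\,\partial(A,B).$$
Since $\mu(A)+\mu(B)\le10/m$, this gives (8).

Let $f$ be a function on $I\sqcup J$ with $\mu$-median zero, and put $\mathcal E(f)=\sum_{I\times J}Q_{uw}(f(u)-f(w))^2$. Integrate (8) over the level sets of $f_+^2$ and $f_-^2$, then use Cauchy–Schwarz and (6):
$$\|f\|_\mu^2\lesssim\frac{\kappa m}\phi\sum_{I\times J}Q_{uw}|f(u)-f(w)|\big(|f(u)|+|f(w)|\big)\lesssim\frac\kappa\phi\sqrt{m\mathcal E(f)}\,\sqrt\kappa\,\|f\|_\mu.$$
As $\mu(I),\mu(J)\le10/m$, it follows that
$$\sum_{I\times J}\mu(u)\mu(w)(f(u)-f(w))^2\lesssim\kappa^3\phi^{-2}\,\mathcal E(f).\tag{9}$$
Adding a constant to $f$ changes neither side, so (9) holds for every $f$.

Choose a representative $u_I$ in each block of $\pi$ and $w_J$ in each block of $\pi'$. On $I\times J$, define
$$\widetilde\Delta_{uw}=M_{u_Iw}-M'_{uw_J}.$$
This is a function of $w$ minus a function of $u$, so (9) applies to it on every $I\times J$.

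The difference $|\Delta_{uw}-\widetilde\Delta_{uw}|$ is at most the oscillation of column $w$ of $M$ over $I$, plus the oscillation of row $u$ of $M'$ over $J$. By monotonicity, the oscillations of a fixed column or row sum to at most one over the blocks. Hence (6) gives
$$\sum\mu(u)\mu(w)(\Delta-\widetilde\Delta)_{uw}^2\lesssim\frac1m,\qquad\sum Q_{uw}(\Delta-\widetilde\Delta)_{uw}^2\lesssim\frac\kappa m.$$
Sum (9) over all pairs of blocks and apply the triangle inequality. ∎

#### 5.2.2 Proof of Lemma 5

Keep each element of $B$ independently with probability $r$. By Bernstein's inequality, each approximation fails with probability at most $2\exp(-\eta^2rD/5)=2\exp(-4L)$. By Markov's inequality, the size bound fails with probability at most $1/2$. These probabilities sum to less than one. ∎

### 5.3 Proof of Theorem 2

Label each item by its vertex, so that the true ranking is uniformly random.

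#### 5.3.1 Proof of part (a)

Let $\eta=\gamma/50$ and $m=\lfloor c_1\eta^4d/L^2\rfloor$, with $c_1$ small. If $m=0$, the bound is trivial. Otherwise put $D=d/m$. Since $d\le n$, each block has size $(1\pm\eta/4)n/m$.

Write $P_0=P-\frac1n\mathbf 1\mathbf 1^\top$ and $h_B=mP\mathbf 1_B$. Call a ranking *balanced* if each of its blocks $I$ satisfies:

1. $\|h_I-\mathbf 1\|_\infty\le\eta$.
2. $m\|P_0\,\mathrm{diag}(\mathbf 1_I)\,P_0\|_{\rm op}\le1-\gamma+\eta$.
3. For every $B\subseteq V$ with $\|h_B\|_\infty\le2$,
$$\sum_{u\in I}h_B(u)^2\le\frac{1+\eta}m\|h_B\|_2^2+6\eta|B|.$$

**The true ranking is balanced with probability at least $1-1/n$.** We may analyze a block as though its elements were sampled independently at rate $|I|/n$. Conditioning on its size multiplies failure probabilities by at most $n+1$.

Property 1 follows from Bernstein's inequality.

The matrix in property 2 is a sum of independent positive semidefinite terms of norm at most $1/D$, and its mean has norm at most $1-\gamma+\eta/4$. The matrix Bernstein inequality [18] bounds the probability of an upward deviation $x$ by $n\exp(-x^2/(2v+2x/(3D)))$, where the matrix variance $v$ is at most $2/D$. Take $x=\eta/2$.

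For property 3, take $r$ from Lemma 5. For $F\subseteq V$, let $\psi_F=\min\{(h_F/r-\eta)_+,2\}^2$, so that $\psi_\emptyset=0$. Bernstein's inequality and a union bound give, simultaneously for all $F$,
$$\sum_{u\in I}\psi_F(u)\le\frac{1+\eta}m\sum_{u\in V}\psi_F(u)+\frac{C|F|L}\eta.$$
Given $B$, Lemma 5 supplies $F$ with $|F|\le2r|B|$ and $\|h_F/r-h_B\|_\infty\le\eta$. For this $F$ we have $\psi_F\le h_B^2\le\psi_F+4\eta h_B$. If $c_1$ is small, the last term of the display is at most $\eta|B|$. Finally, by symmetry of $P$ and property 1,
$$\sum_{u\in I}h_B(u)=\sum_{w\in B}h_I(w)=(1\pm\eta)|B|.\tag{10}$$
Together these bounds prove property 3.

**Balanced rankings satisfy the hypotheses of Lemma 4.** Take $X=V$, $\mu\equiv1/n$ and $Q=P/n$. Then (6) holds with $\kappa=2$.

Let $I,J$ be blocks of two balanced rankings, and let $B\subseteq J$ with $\beta=|B|/|J|\le1/2$. The vector $\mathbf 1_B-\beta\mathbf 1_J$ is supported on $J$ and orthogonal to $\mathbf 1$. By property 2,
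$$\|h_B-\beta h_J\|_2^2\le m(1-\gamma+\eta)(1-\beta)|B|.$$
Property 1 gives $\langle h_B,h_J\rangle\le(1+\eta)m|B|$ and $\|h_J\|_2^2\ge(1-\eta)m|J|$. Expanding the square yields
$$\|h_B\|_2^2\le(1-\gamma/2+2\eta)\,m|B|.$$
By (10) and property 3 for $I$,
$$\sum_{u\in I}h_B(u)\big(h_J(u)-h_B(u)\big)\ge(\gamma/2-11\eta)|B|\ge\gamma|B|/4.$$
Consequently, for every $A\subseteq I$,
$$n\,\partial(A,B)\ge\sum_{u\in I}\min\{h_B(u),h_J(u)-h_B(u)\}\ge\gamma|B|/8.$$
Taking complements and exchanging $I$ with $J$ proves (7) with $\phi=\gamma/16$.

**The estimator.** Let $\widehat M$ be closest to the denoised matrix $\widetilde M$ in $\|\cdot\|_E$ among SST matrices with a balanced ranking. If there is none, output the constant matrix $1/2$. When the true ranking is balanced, $\|\widehat M-M^*\|_E\le2\|\widetilde M-M^*\|_E$. Since $Q_{uw}\le1/(nd)$, Lemma 4 bounds the risk by
$$C\gamma^{-2}\Big(\frac{L^2}d+\frac1m\Big)+\frac1n\lesssim\frac{L^2}{\gamma^6d}.\qquad∎$$

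#### 5.3.2 Proof of part (b)

Lemma 1 covers $n<8$, so assume $n\ge8$. Give each vertex an independent fair bit $t_v$ and an independent uniform variable $\xi_v\in[0,1]$. Set $M^*_{uw}=1=1-M^*_{wu}$ when $t_u=0$, $t_w=1$ and $\xi_u<\xi_w$. Set all other entries to $1/2$. This matrix is SST for the ranking by $t_v+\xi_v$. Drawing these variables on the items and applying the random design gives the same law, so it suffices to bound the Bayes risk.

Let $S$ be the given set. There are at least $sn-s^2/2\ge sn/2$ pairs consisting of $(u,i)\in S$ and $(w,1-i)\notin S$. Discard a pair if $u=w$, if $uw\in E$, or if one of its members meets more than $16b/s$ boundary edges. Each of the three rules discards at most $sn/8$ pairs, so at least $sn/8$ remain.

Fix a remaining pair. Condition on all the bits, with $t_u=i$ and $t_w=1-i$, and on a value $\xi_w\in[1/4,3/4]$. These requirements have probability $1/8$. For a small constant $c$, put
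$$\epsilon=c\min\{s^{-1/2},(sb)^{-1/3}\},\qquad h=100\max\{s\epsilon^2,\epsilon\}\le\tfrac14,$$
$$g(x)=x+\epsilon\,(1-|x-\xi_w|/h)_+.$$
Let $\Phi$ apply the increasing bijection $g$ to every $\xi_v$ with $(v,t_v)\in S$. There are at most $s$ such coordinates.

Suppose that $\xi_u\in(\xi_w-\epsilon/2,\xi_w)$. Then $\Phi$ changes $M^*_{uw}$ by $1/2$. Conditionally on $\xi_u$, we have two further estimates.

- An observed entry can change only along a boundary edge of $S$. For an edge meeting $u$ or $w$, this has probability at most $\epsilon$. For any other edge, the probability is at most $h\epsilon$. Since $b\le s^2$, the total $32b\epsilon/s+bh\epsilon$ is at most $1/4$ for small $c$.
- The Jacobian of $\Phi$ is $g'(\xi_u)\ge1$ times a product of independent factors of mean one. This product has variance at most $(1+2\epsilon^2/h)^s-1<0.03$. The Jacobian is therefore at least $1/2$ with probability at least $3/4$.

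Thus, on an event $\Omega$ of conditional probability at least $\epsilon/4$, the map $\Phi$ preserves the law of the data, changes $M^*_{uw}$ by $1/2$, and has Jacobian at least $1/2$.

Let $R(\xi)$ be the risk of an estimator at entry $(u,w)$. On $\Omega$ we have $R(\xi)+R(\Phi\xi)\ge1/8$. A change of variables gives $2\,\mathbb ER\ge\Pr(\Omega)/16$. Summing over the remaining pairs gives a normalized risk of at least $c's\epsilon/n$. ∎

### 5.4 Proof of Theorem 3

For the lower bound, condition on the designs and apply Lemma 1 with $D_u=d_{\sigma_1(u)}+d_{\sigma_2(u)}$. For the upper bound, we estimate $M^*$ on a core of items, and then match every other item to a core item with a similar row.

**Step 1: Regularizing the graph.** Let $d_0$ be the $\lceil n/2\rceil$-th largest degree, so that $\theta(G)\ge1/(4+8d_0)$. Fix a large constant $C_1$. We may assume $d_0\ge C_1L^5$, since the bound is otherwise trivial.

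Let $\lceil n/2\rceil$ vertices each select $d_0$ neighbors. Group the selected vertices into at most $L$ dyadic classes according to how often they were selected. Each selector has at least $d=\lceil d_0/L\rceil$ selections in some class. Hence there are a set $K$ of selectors, a class $K'$, and $d$-element sets $\Gamma(v)\subseteq K'$ of neighbors of each $v\in K$, such that
$$|K|\ge\frac n{2L},\qquad|\{v\in K:v'\in\Gamma(v)\}|\le\frac{2nd_0}{|K'|}\le\frac{4L^2d|K|}{|K'|}\quad\text{for all }v'\in K'.\tag{11}$$
Set
$$m=\Big\lfloor\frac{d_0}{C_1L^5}\Big\rfloor,\qquad D=\frac{d|K|}{5nm}\ge\frac{C_1L^3}{10},\qquad\nu=\frac{|K||K'|}{5n}\ge mD.$$

**Step 2: The core.** Each item $u$ independently draws a uniform row of the following table. It joins that row's class if $\sigma_1(u)\in S_1$ and $\sigma_2(u)\in S_2$.

| Class | $S_1$ | $S_2$ | Designs used |
|---|---|---|---|
| $X_0$ | $K$ | $K$ | 1 and 2 |
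| $X_1$ | $K$ | $V$ | 1 |
| $X_2$ | $V$ | $K$ | 2 |
| $R_1$ | $K'$ | $K$ | 2 |
| $R_2$ | $K$ | $K'$ | 1 |

The core $X$ is the union of the classes. A class $\mathcal C$ has expected size $\nu_{\mathcal C}=|S_1||S_2|/(5n)\ge\nu/(2L)$. Give each of its items the weight $\mu(u)=1/\nu_{\mathcal C}$.

If $u$ uses design $j$, draw an arc of weight $\mu(u)/(mD)$ from $u$ to each item of
$$N_j(u)=\{w\in R_j:\sigma_j(w)\in\Gamma(\sigma_j(u))\}.$$
Each such arc is a comparison observed in design $j$. Let $Q_{uw}$ be the total weight of the arcs between $u$ and $w$, in either direction.

In this proof, call a ranking *balanced* if each of its blocks $I$ satisfies the following conditions, for a universal constant $C_2\ge1$.

**(B1)** For every class $\mathcal C$, every $u\in X$ and every design $j$ used by $u$,
$$\tfrac12\le m\mu(I\cap\mathcal C)\le2,\qquad0.8D\le|N_j(u)\cap I|\le1.2D,\qquad mQ(u,I)\le C_2L^2\mu(u).$$

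**(B2)** Let $A\subseteq I\cap X$, and let $B\subseteq X$ meet every $N_j(u)$ in at most $2D$ items. Let $W$ be the set of $u\in I\cap X$ such that, for some design $j$ used by $u$, either

- $u\in A$ and $|N_j(u)\cap B|<0.6D$, or
- $u\notin A$ and $|N_j(u)\cap B|>0.2D$.

Then $\bar\mu(A)\le C_2\mu(W)+\frac12\mu(B)$.

The next lemma is proved at the end of this subsection.

**Lemma 6.** *For suitable $C_1,C_2$, the event $\mathcal G$ that the true ranking is balanced has probability at least $1-1/n$.*

**Step 3: Estimation on the core.** For two balanced rankings, (B1) gives (6) with $\kappa=C_2L^2$. To verify (7), apply (B2) to $A\subseteq I$ and $B\subseteq J$. Every $u\in W$ has at least $0.2D$ outgoing arcs counted in $\partial(A,B)$, so $\mu(W)\le5\,\partial(A,B)$. Applying the same argument to the complements gives
$$\bar\mu(A)\le5C_2\,\partial(A,B)+\tfrac12\bar\mu(B).$$
Exchanging the two blocks and adding proves (7) with $\phi=1/(20C_2)$.

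Apply the denoising bound separately to the arcs from each class $\mathcal C$ to $R_j$. The expected number of items involved is $\nu_{\mathcal C}+\nu\le3L\nu_{\mathcal C}$. The expected weighted squared error over all arcs is therefore $O(L^3/(mD))=O(1/m)$.

Let $\widehat M$ minimize the weighted squared distance to these denoised values among SST matrices with a balanced ranking. Write $\Delta=\widehat M-M^*$ and $\mathcal E=\sum_{u,w\in X}\mu(u)\mu(w)\Delta_{uw}^2$. On $\mathcal G$ the matrix $M^*$ is feasible, so the triangle inequality and Lemma 4 give
$$\mathbb E[\mathbf 1_{\mathcal G}\,\mathcal E]\lesssim L^8/m.\tag{12}$$

**Step 4: Matching the remaining items.** Let $\mathcal F$ be generated by the classes, the values of $\sigma_1$ outside $X_2$, the values of $\sigma_2$ outside $X_1$, and the outcomes on the arcs. Both $\mathcal G$ and $\widehat M$ are $\mathcal F$-measurable. Membership in $X_2$ places no condition on $\sigma_1$. Given $\mathcal F$, the items of $X_2$ are therefore assigned uniformly to the remaining vertices in design 1. The same holds for $X_1$ in design 2. No arc uses a comparison of $X_2$ in design 1 or of $X_1$ in design 2.

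Work on $\mathcal G$, and put $T=X_1\cup X_2$. For $u\notin T$, let $j$ be a design in which $u$ has the larger degree, and call this degree $d_u^*$. Put $T_u=X_{3-j}$. Given $\mathcal F$, the opponents of $u$ in design $j$ that belong to $T_u$ form a uniform subset of $T_u$ of known size $s_u$. For $u\in T$, put $T_u=X_1$.

For $i\in T$, define
$$\delta_u(i)=\frac1{|T_u|}\sum_{w\in T_u}(\widehat M_{iw}-M^*_{uw})^2.$$
For $u\notin T$, let $\ell_u(i)$ be the average of $(Y_{uw}-\widehat M_{iw})^2-(Y_{uw}-M^*_{uw})^2$ over the $s_u$ opponents, or zero if there are none. Each summand is bounded by one in absolute value, has conditional mean $\delta_u(i)$, and has second moment at most $4\delta_u(i)$.

Sampling without replacement does not increase moment generating functions [19, Theorem 4]. Bernstein's inequality therefore gives, outside an event of probability $O(1/n)$ and for all $u\notin T$ and $i\in T$,
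$$|\ell_u(i)-\delta_u(i)|\le\frac{\delta_u(i)}2+\frac{CL}{s_u+L}\le\frac{\delta_u(i)}2+\frac{C'L^2}{1+d_u^*}.\tag{13}$$
The second inequality uses the counting bound (15) below, applied to the neighborhood of each vertex $v$. The expected count there is $d_v|K|/(5n)\ge d_v/(10L)$.

Call $\iota:[n]\to T$ *admissible* if it fixes $T$ pointwise and all its fibers have size at most $7n/|K|$. Choose an admissible $\iota$ that minimizes $\sum_{u\notin T}\ell_u(\iota u)$. The terms involving $M^*$ do not depend on $\iota$, so this choice is a function of the data. Our final estimate of $M^*_{uw}$ is $\widehat M_{\iota u,\iota w}$. If either minimization is infeasible, we output the constant matrix $1/2$.

By (B1), some admissible $\iota^*$ maps every item into its own true block. Monotonicity gives $\frac1n\sum_u(M^*_{uw}-M^*_{\iota^*u,w})^2\le2/m$ for every $w$. Also, every admissible $\iota'$ satisfies
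$$\frac1n\sum_u\frac1{|T_u|}\sum_{w\in T_u}\Delta_{\iota'u,w}^2\lesssim\mathcal E.$$
Hence $\frac1n\sum_u\delta_u(\iota^*u)\lesssim\mathcal E+1/m$. Compare $\iota$ with $\iota^*$ using (13), and apply the last display to $\iota$. With $f_u(w)=(M^*_{\iota u,w}-M^*_{uw})^2$, we obtain
$$\frac1n\sum_u\frac{f_u(T_u)}{|T_u|}\lesssim\mathcal E':=\mathcal E+\frac1m+\frac1n\sum_{u\notin T}\frac{L^2}{1+d_u^*}.\tag{14}$$

The function $f_u$ has total variation at most $4$ along the true ranking. The uniform measures on $T_u$, $T$ and $[n]$ each give every block a mass of order $1/m$. Comparing the maximum and minimum of $f_u$ on each block shows that (14) also holds with $T$ or $[n]$ in place of $T_u$.

Finally, write
$$\widehat M_{\iota u,\iota w}-M^*_{uw}=\Delta_{\iota u,\iota w}+(M^*_{\iota u,\iota w}-M^*_{u,\iota w})+(M^*_{wu}-M^*_{\iota w,u}).$$
Each term has mean square $O(\mathcal E')$ over $(u,w)$. For the first, use the bound on fibers. For the second, use that bound and (14) with $T$. For the third, use (14) with $[n]$. By (12), the risk is at most
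$$C\big(L^8/m+L^2\theta(G)+1/n\big)\lesssim L^{13}\theta(G).\qquad∎$$

#### 5.4.1 Proof of Lemma 6

Fix a set $I$ of items, a row of the table, and sets $Z_1,Z_2\subseteq V$. Let $N$ count the items of $I$ that draw this row and satisfy $\sigma_1(u)\in Z_1$ and $\sigma_2(u)\in Z_2$. Applying [19, Theorem 4] once for each design bounds the moment generating function of $N$ by that of a binomial variable with the same mean $|I||Z_1||Z_2|/(5n^2)$. Hence
$$\Pr\big\{|N-\mathbb EN|>0.1\,\mathbb EN+Cx\big\}\le2\exp(-x).\tag{15}$$
We apply this to the blocks of the true ranking, which have size $(1\pm0.01)n/m$.

**Proof of (B1).** Take $x$ of order $L$. The first two conditions concern counts with means $(1\pm0.01)\nu_{\mathcal C}/m$ and $(1\pm0.01)D$. Both means are $\gtrsim C_1L^2$, so a union bound over blocks, classes and vertices proves these conditions.

For the third, the arcs leaving $u$ contribute at most $2.4\mu(u)$ to $mQ(u,I)$. By (11) and (15), an item $u\in R_j$ receives $O(L^2D\nu_{\mathcal C}/\nu)$ arcs from $I\cap\mathcal C$; here we used $d/|K'|=mD/\nu$. These arcs contribute $O(L^2/\nu)=O(L^2\mu(u))$.

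**Proof of (B2).** Take $r$ from Lemma 5 with $\eta=0.1$. For sets $F_1,F_2\subseteq V$, define
$$Z_j=\{v\in K:|\Gamma(v)\cap F_j|\ge0.4rD\},\qquad z_j=|Z_j|/|K|.$$
There are at most $(2n)^t$ pairs with $|F_1|+|F_2|=t\ge1$. Apply (15) with $x$ of order $tL$ to every such pair, every block and every class. For each design $j$ used by the class, allow the vertex set to be $Z_j$, $K\setminus Z_j$ or $K$. All these bounds hold simultaneously with probability at least $1-1/(2n)$. Measured by $\mu$, their additive error is $\zeta=O(tL^2/\nu)$.

Now take any $A,B$ as in (B2). Apply Lemma 5 on $B\cap R_j$ to the functions $\mathbf 1_{N_j(u)}/D$, and let $F_j$ be the image of the resulting set under $\sigma_j$. Then $t\le2r\nu\mu(B)$, so
$$\zeta\lesssim L^3\mu(B)/D\lesssim\mu(B)/C_1.$$
For every $u\in(I\cap X)\setminus W$ and every design $j$ that it uses,
$$u\in A\iff\sigma_j(u)\in Z_j.\tag{16}$$
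If $t=0$, then both $Z_j$ are empty, so $A\subseteq W$ and we are done.

Otherwise, (16) shows that $W$ contains every item of $I\cap X_0$ for which exactly one of $\sigma_1(u)\in Z_1$ and $\sigma_2(u)\in Z_2$ holds. Therefore
$$\frac{\min\{z_1+z_2,\ 2-z_1-z_2\}}{2m}\le\frac{z_1(1-z_2)+z_2(1-z_1)}m\lesssim\mu(W)+\zeta.$$
Applying (16) and the counting bounds to each class also gives
$$\mu(A)\lesssim\mu(W)+\zeta+\frac{z_1+z_2}m,\qquad\mu(I\setminus A)\lesssim\mu(W)+\zeta+\frac{2-z_1-z_2}m.$$
Thus $\bar\mu(A)\lesssim\mu(W)+\mu(B)/C_1$, with a constant that does not depend on $C_1$. Taking $C_1$ large proves (B2). ∎

## 6 Discussion

We have determined the minimax risk of SST estimation on every comparison topology, up to logarithmic factors, under a worst-case design and under two random designs. The first is governed by packings of holes and the second by the degree sequence. A single random design behaves differently from both: complete bipartite and tripartite graphs have the same rates in the other two settings, but their single-design risks differ by a factor of nearly $\sqrt n$ or more.

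Three questions remain open.

1. Theorem 2 does not determine the single-design risk on every graph. Part (b) suggests that a full answer must involve the double cover.
2. Our estimators search over rankings, and we do not know whether their rates can be attained in polynomial time.
3. We have not optimized the logarithmic factors. In particular, it would be interesting to know whether $\mathcal M_0(G,\mathbb C_{\sf SST})$ is always within a constant factor of $\rho(G)$.
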